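# A Short Proof for Differentially Private Equivalence Testing of Continuous Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Omer and Sheffet [15] on differentially private (DP) equivalence testing in $\mathcal A_k$-distance. The proof uses a different tester, which adds Laplace noise to a single statistic: a weighted sum, over all pairs of sample points, of the absolute imbalance between the two samples inside the pair. This statistic has constant sensitivity, which gives both privacy and concentration. Its mean is an explicit double integral, which we bound by elementary calculus. The argument also strengthens the theorem. The tester satisfies pure DP, the term $\sqrt k/(\alpha\epsilon)$ in the sample complexity drops to $1/(\alpha\epsilon)$, and $k$ and $\alpha$ are needed only to choose the sample size.

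## 1 Introduction

Deciding whether two samples come from the same distribution is a basic statistical task. When the samples describe individuals, the decision should be differentially private [12]. For continuous distributions, no finite sample can detect every pair that is far apart in total variation, even without privacy. One therefore uses the distance
$$\|\mathcal P-\mathcal Q\|_{\mathcal A_k}=\sup\sum_{j}|\mathcal P(I_j)-\mathcal Q(I_j)|,$$
with the supremum taken over partitions of $\mathbb R$ into at most $k$ intervals $I_j$.

The main result of Omer and Sheffet [15, Theorems 3, 7 and 8] is that an $(\epsilon,\delta)$-DP tester can distinguish $\mathcal P=\mathcal Q$ from $\|\mathcal P-\mathcal Q\|_{\mathcal A_k}\ge\alpha$ using
$$\tilde O\left(\max\left\{\frac{k^{4/5}}{\alpha^{6/5}},\ \frac{k^{2/3}}{\alpha\epsilon^{1/3}},\ \frac{\sqrt k}{\alpha^2},\ \frac{k^{1/3}}{\alpha^{4/3}\epsilon^{2/3}},\ \frac{\sqrt k}{\alpha\epsilon}\right\}\right)$$
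samples. In their algorithm the last three terms carry a factor $\log^6(k/\alpha\epsilon\delta)$. We prove the following statement, which implies theirs for every $\delta$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $k\ge2$, $\alpha\in(0,2]$ and $\epsilon>0$, and suppose that*
$$n\ge C\left(\frac{k^{4/5}}{\alpha^{6/5}}+\frac{k^{2/3}}{\alpha\epsilon^{1/3}}+R\log^2(R+2)\right),\qquad R=\frac{\sqrt k}{\alpha^2}+\frac{k^{1/3}}{\alpha^{4/3}\epsilon^{2/3}}+\frac1{\alpha\epsilon}.\tag{1}$$
*Then there is an $\epsilon$-DP tester that uses $n$ samples and distinguishes $\mathcal P=\mathcal Q$ from $\|\mathcal P-\mathcal Q\|_{\mathcal A_k}\ge\alpha$ with probability at least $2/3$.*

**Baseline.** Applying Subsample-and-Aggregate [14] to the non-private tester of Diakonikolas, Kane and Nikishkin [9] multiplies its whole sample complexity by $1/\epsilon$, which is too much. The only proof we know of the Omer–Sheffet bound is the original one, whose tester has two stages.

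The first stage correlates adjacent labels. Its power is imported from [9], where it is derived from a differential equation. The second stage runs an $L_2$ test on data-dependent bins that are repeatedly merged. Its privacy proof uses a coupling of randomly shifted bin boundaries, Propose-Test-Release and advanced composition. Its utility proof uses Poisson subsampling within bins, concentration of the bin masses, a fourth-moment computation and a merging lemma from [10]. Our proof uses none of these results.

**Our Algorithm.** Label each sample point $+1$ or $-1$ according to its source, and sort the points. For each pair of points, take the absolute value of the sum of the $w$ labels between them, and weight it by roughly $1/w^2$. Our statistic $Z$ is the total. The analysis rests on three observations.

1. *The statistic is stable.* Moving one point can shift every bin of a partition, which is the main obstacle in [15]. We sum over all windows of each length, so a shift merely renumbers the windows.
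2. *The mean is a double integral.* Given two sample points and the number of points between them, the labels in between are i.i.d. signs. A bias in these signs can only increase the expected absolute sum, and we can compute by how much.
3. *One identity covers all scales.* The discrepancy of a long interval is controlled by the discrepancies of its subintervals, with inverse-square weights. This follows by differentiating a running average.

**Applications.** As in [9, 15], a tester for the $\mathcal A_k$-distance gives $L_1$ testers for structured families. Theorem 1 with $\alpha/2$ in place of $\alpha$ yields the following.

**Fact 2.** *Suppose that all $\mathcal P,\mathcal Q$ in a family $\mathcal C$ satisfy $\|\mathcal P-\mathcal Q\|_1\le\|\mathcal P-\mathcal Q\|_{\mathcal A_k}+\alpha/2$. Then equivalence in $\mathcal C$ can be tested against $L_1$-distance $\alpha$, under $\epsilon$-DP, with sample size of the order (1).*

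Section 4 lists the resulting bounds.

### 1.1 Related Work

The optimal non-private sample complexity of equivalence testing was found by Chan et al. [5] for finite domains and in [9] for the $\mathcal A_k$-distance. We borrow two devices from [9]: rescaling the line by the distribution function of the mixture, and separating small intervals from large ones, as [15] also does. The $w=2$ part of $Z$ is, up to centering and boundary terms, the adjacent-label statistic of [9], which goes back to the runs test of Wald and Wolfowitz [18].

Our identity (5) is the standard averaging step behind inequalities of Hardy and Morrey type. It plays the role of the merging lemma of [10]. The idea that the region spanned by two random sample points captures discrepancy appears in the multivariate tester of Diakonikolas, Kane and Liu [8]. Statistics indexed by all pairs of order statistics are familiar in multiscale inference [11, 16].

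Private testers for finite domains were developed in [1, 2, 3, 19]. Absolute-value statistics were shown to be optimal there by Diakonikolas et al. [6, 7], and their low sensitivity was used for privacy by Acharya, Sun and Zhang [1] and by Zhang [19]. Our choice of absolute values follows these works. Claim 8 is a simple case of the second-derivative method of [7], and we prove it in full. Canonne and Sun [4] obtain a related estimate using characteristic functions. More recently, Kim [13] determined the private two-sample rates for Hölder-smooth densities, where fixed grids suffice.

**Comparison to Existing Lower Bounds.** The terms $k^{4/5}/\alpha^{6/5}$ and $\sqrt k/\alpha^2$ are necessary even without privacy [9]. The terms $k^{1/3}/(\alpha^{4/3}\epsilon^{2/3})$ and $1/(\alpha\epsilon)$ are necessary for $\epsilon$-DP testing on $k$ points [1]. They are therefore necessary here too, as one sees by spreading each point over its own interval. Omer and Sheffet note that two of their terms are unmatched by lower bounds. Theorem 1 removes one of them, $\sqrt k/(\alpha\epsilon)$. We do not settle whether the other, $k^{2/3}/(\alpha\epsilon^{1/3})$, is necessary.

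## 2 Preliminaries

**Equivalence Testing.** The input consists of $n$ independent *records* $(X_i,\sigma_i)$. The label $\sigma_i$ is a fair sign, and $X_i$ is drawn from $\mathcal P$ if $\sigma_i=1$ and from $\mathcal Q$ otherwise. The tester should answer NULL when $\mathcal P=\mathcal Q$ and ALT when $\|\mathcal P-\mathcal Q\|_{\mathcal A_k}\ge\alpha$. We assume that $\mathcal P$ and $\mathcal Q$ have no atoms until Section 4, which removes this assumption.

**Differential Privacy.** Two inputs are *neighbors* if one is obtained from the other by replacing a record. An algorithm is $(\epsilon,\delta)$-DP if, whenever a set of outputs has probability $p$ on some input, it has probability at most $e^\epsilon p+\delta$ on every neighbor. The case $\delta=0$ is called $\epsilon$-DP, or pure DP.

The *sensitivity* of a statistic is its largest change between neighbors. Adding $\mathrm{Lap}(\Delta/\epsilon)$ noise to a statistic of sensitivity at most $\Delta$ is $\epsilon$-DP [12]. Here $\mathrm{Lap}(b)$ has density proportional to $e^{-|x|/b}$ and variance $2b^2$.

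If the data arrive as two separate samples of size $n$, we let a fresh sign $\sigma_i$ select the $i$-th point of one of them. Each datapoint then affects at most one record, so privacy carries over.

**Variance.** We use the bounded-differences form of the Efron–Stein inequality.

**Proposition 3** ([17]). *If a function of $n$ independent random variables changes by at most $\Delta$ when any one of them is replaced, then its variance is at most $n\Delta^2/2$.*

**Misc.** Logarithms are natural, and $\tilde O$ hides polylogarithmic factors. We write $A\gtrsim B$ if $A\ge cB$ for an absolute constant $c>0$. Under $\mathbb E_\beta$, the variable $S_w$ is a sum of $w$ independent signs, each of mean $\beta$. We assume $n\ge24$, which (1) guarantees when $C$ is large.

## 3 Private Equivalence Testing with a Single Statistic

Define the weights
$$\lambda_0=\lambda_1=0,\qquad \lambda_2=1,\qquad \lambda_w=\frac1{w^2\log n}\quad(w\ge3),$$
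and the numbers
$$z_0=\sum_{w=2}^{n-2}(n-1-w)\,\lambda_w\,\mathbb E_0|S_w|,\qquad \tau=50\left(\sqrt n+\frac1\epsilon\right).$$

---

**Algorithm 1** All-Pairs Equivalence Tester

**Input:** records $(X_1,\sigma_1),\dots,(X_n,\sigma_n)$ and a privacy parameter $\epsilon$.

1. Sort the records by $X_i$, breaking ties by independent uniform tags $V_i\in[0,1]$. Let $\sigma_{(1)},\dots,\sigma_{(n)}$ be the labels in sorted order.
2. Set $\displaystyle Z\leftarrow\sum_{1\le i<j\le n}\lambda_{j-i-1}\,\big|\sigma_{(i+1)}+\dots+\sigma_{(j-1)}\big|$.
3. Set $\tilde Z\leftarrow Z+\mathrm{Lap}(18/\epsilon)$.
4. **If** $\tilde Z>z_0+\tau$ **return** ALT, **else return** NULL.

---

Theorem 1 is the conjunction of Theorems 4, 6 and 7 below.

With prefix sums, computing $Z$ takes $O(n^2)$ arithmetic operations. For a faster variant, round each nonzero weight down to a power of two, which affects only constants in the analysis. The weights are then constant on $O(\log n)$ ranges of $w$. Each range can be handled in $O(n\log n)$ operations by keeping a sliding set of prefix sums in a search tree that stores subtree counts and sums.

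### 3.1 Privacy Proof

**Theorem 4.** *Algorithm 1 is $\epsilon$-DP, even if it also releases $\tilde Z$.*

Condition on the tags, which are almost surely distinct. The theorem then follows from the Laplace mechanism and the next claim.

**Claim 5.** *Replacing one record, and possibly its tag, changes $Z$ by at most $18$.*

*Proof.* For a string $\rho$ of signs, a *window* is a block of $w$ consecutive entries. Let $T_w(\rho)$ be the total of the absolute sums of all windows. Then $Z=\sum_{w=2}^{n-2}\lambda_wT_w(\rho)$ for the interior string $\rho=(\sigma_{(2)},\dots,\sigma_{(n-1)})$.

Deleting one entry of $\rho$ changes $T_w$ by at most $3w$. To see this, match each window of the shorter string to the window of $\rho$ that starts at the same entry. One window of $\rho$ is left unmatched, and it contributes at most $w$. Matched windows coincide unless the one in $\rho$ contains the deleted entry. This happens at most $w$ times, and each time the two sums differ by at most $2$.

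Removing a record deletes exactly one entry of the interior string. (If the record is first or last, the deleted entry is $\sigma_{(2)}$ or $\sigma_{(n-1)}$.) The two inputs become identical when the differing record is removed from each. Their values of $Z$ therefore differ by at most
$$\sum_{w=2}^{n-2}6w\lambda_w=12+\frac6{\log n}\sum_{w=3}^{n-2}\frac1w\le18.\qquad\square$$

### 3.2 Utility Proof

**Theorem 6.** *If $\mathcal P=\mathcal Q$, the output is NULL with probability at least $2/3$.*

**Theorem 7.** *If $\|\mathcal P-\mathcal Q\|_{\mathcal A_k}\ge\alpha$ and $n$ satisfies (1), the output is ALT with probability at least $2/3$.*

For any $\mathcal P$ and $\mathcal Q$, Claim 5 and Proposition 3 give $\mathrm{Var}[\tilde Z]\le162n+648/\epsilon^2\le\tau^2/3$. By Chebyshev's inequality,
$$\Pr\big[\,|\tilde Z-\mathbb E Z|\ge\tau\,\big]\le1/3.\tag{2}$$
When $\mathcal P=\mathcal Q$, the labels are independent of the points. The sorted labels are then independent fair signs, so $\mathbb EZ=z_0$, and (2) proves Theorem 6. For Theorem 7 it remains to show that $\mathbb EZ-z_0\ge2\tau$.

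#### 3.2.1 Basic Estimates

We begin with a single window. Let $h_w(\beta)=\mathbb E_\beta|S_w|-\mathbb E_0|S_w|$. This is an even polynomial in $\beta$, so $h_w(0)=h_w'(0)=0$.

**Claim 8.** *For $w\ge2$ and $0\le\beta\le1$, we have $h_w(\beta)\gtrsim\min\{w\beta,\ w^{3/2}\beta^2\}$.*

*Proof.* For any function $f$, the product rule gives
$$\frac{d}{d\beta}\mathbb E_\beta f(S_w)=\frac w2\,\mathbb E_\beta\big[f(S_{w-1}+1)-f(S_{w-1}-1)\big].$$
Apply this twice to $f=|\cdot|$. The second difference $|z+2|-2|z|+|z-2|$ equals $4$ at $z=0$, equals $2$ at $z=\pm1$, and vanishes at all other integers. With $m=\lfloor w/2\rfloor-1$ we obtain, for either parity of $w$,
$$h_w''(\beta)=w(w-1)\Big(\Pr\nolimits_\beta[S_{w-2}=0]+\tfrac12\Pr\nolimits_\beta[|S_{w-2}|=1]\Big)=\frac{w(w-1)}{2^{w-2}}\binom{w-2}{m}(1-\beta^2)^m\ge0.$$
The central binomial coefficient satisfies $2^{-(w-2)}\binom{w-2}m\gtrsim w^{-1/2}$. For $0\le u\le w^{-1/2}$ we also have $(1-u^2)^m\ge1-m/w\ge1/2$, and hence $h_w''(u)\gtrsim w^{3/2}$. Therefore
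$$h_w(\beta)=\int_0^\beta(\beta-u)\,h_w''(u)\,du\gtrsim w^{3/2}\beta\min\{\beta,w^{-1/2}\}.\qquad\square$$

Next we rescale the line so that a unit of length holds one sample point on average. Let $\mu=(\mathcal P+\mathcal Q)/2$ and $U_i=n\,\mu((-\infty,X_i])$. The $U_i$ are uniform on $[0,n]$ and almost surely have the same order as the $X_i$. For $x,y\in[0,n]$ put
$$F(x)=n\,\mathbb E\big[\sigma_1\mathbf 1\{U_1\le x\}\big],\qquad D(x,y)=|F(x)-F(y)|.$$
Since $|\sigma_1|=1$, the function $F$ is $1$-Lipschitz. For a left half-line $H\subseteq\mathbb R$, the events $X_1\in H$ and $U_1\le n\mu(H)$ agree almost surely, so
$$F\big(n\mu(H)\big)=\tfrac n2\big(\mathcal P(H)-\mathcal Q(H)\big).\tag{3}$$

**Lemma 9.** *There is a function $g\ge0$ such that*
$$\mathbb EZ-z_0=\frac{n-1}{2n}\int_0^n\!\!\int_0^n g(x,y)\,dy\,dx$$
*and, writing $t=|x-y|$ and $D=D(x,y)$:*

*(a) $g(x,y)\gtrsim D^2$ whenever $t\le12$;*

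*(b) $g(x,y)\gtrsim\dfrac{\min\{D,\ D^2/\sqrt s\}}{s^2\log n}$ for every $s\ge\max\{1,t\}$.*

*Proof.* The statistic $Z$ has one term for each unordered pair of records. By symmetry, $\mathbb EZ$ is $\binom n2$ times the expected term of records $1$ and $2$.

Condition on $U_1=x$ and $U_2=y$, where $x\ne y$. The number of records strictly between them is $N\sim\mathrm{Bin}(n-2,t/n)$. Given which records these are, their labels are independent with mean $(F(y)-F(x))/(y-x)=\pm D/t$. The conditional expectation of the term is thus $\mathbb E_N\big[\lambda_N\,\mathbb E_{D/t}|S_N|\big]$.

When $\mathcal P=\mathcal Q$, the same formula holds with $D=0$ and the same law of $N$, and $\mathbb EZ=z_0$. Subtracting, and integrating against the density $1/n^2$ of $(U_1,U_2)$, proves the identity with
$$g(x,y)=\mathbb E_N\big[\lambda_N\,h_N(D/t)\big],\qquad g(x,x)=0.$$
By Claim 8, every value of $N$ contributes a nonnegative amount to $g$.

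For (a), keep only $N=2$. We have $\lambda_2h_2(D/t)=D^2/t^2$. Since $t\le12$ and $n\ge24$,
$$\Pr[N=2]=\binom{n-2}2\Big(\frac tn\Big)^2\Big(1-\frac tn\Big)^{n-4}\gtrsim t^2.$$
Multiplying the two gives (a).

For (b), the right-hand side is at most $D^2$, so by (a) we may assume $t>12$. It is also nonincreasing in $s$, so we may take $s=t$. Since $\mathbb E(N-t)^2\le t+4$, Markov's inequality gives
$$\Pr[\,|N-t|>t/2\,]\le4(t+4)/t^2\le1/2.$$
When $|N-t|\le t/2$, we have $\lambda_N\gtrsim1/(t^2\log n)$, and Claim 8 gives $h_N(D/t)\gtrsim\min\{D,D^2/\sqrt t\}$. $\square$

#### 3.2.2 Proof of Theorem 7

The rest of the argument is deterministic. For an interval $I=[a,b]\subseteq[0,n]$, define its discrepancy and its share of the integral by
$$\gamma(I)=D(a,b),\qquad G(I)=\int_I\int_0^n g(x,y)\,dy\,dx.$$

**Definition 10.** *An interval $I$ is* small *if it contains points $u\le v$ with $v-u\le1$ and $D(u,v)\ge\gamma(I)/4$. Otherwise it is* large.

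**Lemma 11.** *There is an absolute constant $c>0$ such that every small interval satisfies $G(I)\ge c\,\gamma(I)^3$, and every large interval satisfies*
$$G(I)\ge\frac{c\,\theta}{\log n}\left(\frac{\gamma(I)}4-2\theta\sqrt{|I|}\right)\qquad\text{for all }\theta\in[0,1].\tag{4}$$

*Proof.* Write $I=[a,b]$, $\gamma=\gamma(I)$ and $\ell=b-a$.

*Small intervals.* Take $u,v$ as in the definition, and a unit interval $J\subseteq[0,n]$ containing both. As $F$ is $1$-Lipschitz, $v-u\ge\gamma/4$. For each $y\in J$, one of $D(u,y)$ and $D(v,y)$ is at least $\gamma/8$. Hence $D(x,y)\ge\gamma/16$ for all $x$ in one of the intervals $[u,u+\gamma/16]$ and $[v-\gamma/16,v]$, both of which lie in $I\cap J$. Integrating Lemma 9(a) over these $x$, and then over $y\in J$, gives $G(I)\gtrsim\gamma^3$.

*Large intervals.* Here $\ell>1$, since otherwise the endpoints would show that $I$ is small. The average of $F$ over $I$ differs by at least $\gamma/2$ from one of $F(a)$ and $F(b)$. Say it is $F(a)$; in the other case, measure leftwards from $b$ instead. Consider the running average
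$$A(s)=\frac1s\int_0^sF(a+u)\,du.$$
We have $|A(\ell)-F(a)|\ge\gamma/2$, whereas $|A(1)-F(a)|\le\gamma/4$ because $I$ is large. Differentiating gives
$$A'(s)=\frac1{s^2}\int_0^s\big(F(a+s)-F(a+u)\big)\,du,\tag{5}$$
and therefore
$$\frac\gamma4\le|A(\ell)-A(1)|\le\int_1^\ell\!\!\int_0^s\frac{D(a+s,a+u)}{s^2}\,du\,ds.\tag{6}$$

For $D\ge0$ and $\theta\in[0,1]$ we have $\min\{D,D^2/\sqrt s\}\ge\theta(D-\theta\sqrt s)$. Indeed, the right-hand side is positive only if $D>\theta\sqrt s$, and then both terms of the minimum are at least $\theta D$. The points $a+s$ and $a+u$ in (6) lie in $I$ at distance at most $s$, and $s\ge1$. So Lemma 9(b) applies, and together with (6) it gives
$$G(I)\ge\frac{c\,\theta}{\log n}\int_1^\ell\!\!\int_0^s\frac{D(a+s,a+u)-\theta\sqrt s}{s^2}\,du\,ds\ge\frac{c\,\theta}{\log n}\left(\frac\gamma4-2\theta\sqrt\ell\right).\qquad\square$$

*Proof of Theorem 7.* Choose a partition of $\mathbb R$ into at most $k$ intervals with $\sum_j|\mathcal P(I_j)-\mathcal Q(I_j)|\ge\alpha/2$. By (3), it yields at most $k$ intervals $I\subseteq[0,n]$ with disjoint interiors and $\sum_I\gamma(I)\ge n\alpha/4$. Lemma 9 gives $\mathbb EZ-z_0\ge\frac14\sum_IG(I)$, and every $G(I)$ is nonnegative.

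If the small intervals have total discrepancy at least $n\alpha/8$, then Lemma 11 and the convexity of $x^3$ give
$$\sum_IG(I)\ge c\,(n\alpha/8)^3/k^2.$$

Otherwise the large intervals have total discrepancy at least $n\alpha/8$. By Cauchy–Schwarz, $\sum_I\sqrt{|I|}\le\sqrt{kn}$. Summing (4) over the large intervals with $\theta=\min\{1,\frac\alpha{128}\sqrt{n/k}\}$ gives
$$\sum_IG(I)\ge\frac{c\,\theta}{\log n}\left(\frac{n\alpha}{32}-2\theta\sqrt{kn}\right)\ge\frac{c\,\theta\,n\alpha}{64\log n}.$$

In both cases,
$$\mathbb EZ-z_0\gtrsim\min\left\{\frac{n^3\alpha^3}{k^2},\ \frac{n^{3/2}\alpha^2}{\sqrt k\log n},\ \frac{n\alpha}{\log n}\right\}.$$
Thus $\mathbb EZ-z_0\ge2\tau$ once each of these three terms is at least $K\sqrt n$ and at least $K/\epsilon$, for a suitable absolute constant $K$. Taking the terms in order, the six conditions are
$$\begin{aligned}
n&\ge K^{2/5}\frac{k^{4/5}}{\alpha^{6/5}}, &\qquad n&\ge K^{1/3}\frac{k^{2/3}}{\alpha\epsilon^{1/3}},\\
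n&\ge(K\log n)\frac{\sqrt k}{\alpha^2}, & n&\ge(K\log n)^{2/3}\frac{k^{1/3}}{\alpha^{4/3}\epsilon^{2/3}},\\
n&\ge(K\log n)^2\frac1{\alpha^2}, & n&\ge(K\log n)\frac1{\alpha\epsilon}.
\end{aligned}$$
For large $C$, the first row is immediate from (1). The other four conditions hold because (1) implies $n/\log^2n\gtrsim CR/\log^2C$. By (2), the output is ALT with probability at least $2/3$. $\square$

## 4 Applications

Algorithm 1 applies unchanged to distributions with atoms. Continuity was used only for the rescaling in Section 3.2.1. In general, use the tags to set
$$U_i=n\big(\mu((-\infty,X_i))+V_i\,\mu(\{X_i\})\big).$$
This is the usual randomized probability integral transform. The $U_i$ are again uniform on $[0,n]$, and almost surely they are ordered as in Step 1. For a left half-line $H$, we have $U_i\le n\mu(H)$ when $X_i\in H$ and $U_i\ge n\mu(H)$ otherwise, so (3) still holds. The rest of the proof is identical.

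Fact 2 therefore covers all the continuous and discrete families treated in [15]. Table 1 substitutes the values of $k$ used in [9, 15] into (1).

**Table 1:** $\epsilon$-DP equivalence testers in $L_1$-distance.

| Family | Intervals $k$ | Sample size, up to logarithmic factors |
|---|---|---|
| $t$-piecewise polynomial of degree $d\ge0$, with $r=t(d+1)$ | $O(r)$ | $\frac{r^{4/5}}{\alpha^{6/5}}+\frac{r^{2/3}}{\alpha\epsilon^{1/3}}+\frac{r^{1/2}}{\alpha^2}+\frac{r^{1/3}}{\alpha^{4/3}\epsilon^{2/3}}+\frac1{\alpha\epsilon}$ |
| Mixture of $r\ge1$ log-concave distributions | $O(r/\sqrt\alpha)$ | $\frac{r^{4/5}}{\alpha^{8/5}}+\frac{r^{2/3}}{\alpha^{4/3}\epsilon^{1/3}}+\frac{r^{1/2}}{\alpha^{9/4}}+\frac{r^{1/3}}{\alpha^{3/2}\epsilon^{2/3}}+\frac1{\alpha\epsilon}$ |
| $t$-modal on $[M]$, with $r=t\log M$; monotone hazard rate on $[M]$, with $r=\log(M/\alpha)$ | $O(r/\alpha)$ | $\frac{r^{4/5}}{\alpha^{2}}+\frac{r^{2/3}}{\alpha^{5/3}\epsilon^{1/3}}+\frac{r^{1/2}}{\alpha^{5/2}}+\frac{r^{1/3}}{\alpha^{5/3}\epsilon^{2/3}}+\frac1{\alpha\epsilon}$ |
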